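# Reusing the Test Matrix in Two-Sided Sketching for Tensor Train Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** TT-subSKETCH computes a tensor train (TT) approximation by applying a two-sided sketch with $q$ power iterations to one unfolding after another. We ask whether a single left test matrix can serve the whole sweep. For a shared complex Gaussian matrix and a tensor of order $d$ and mode size $n$, we prove that the squared error exceeds the optimum by a factor of order at most $n^{\gamma}$, where $\gamma=\sum_{j=1}^{d-2}\min\{j,2q\}$. This exponent is attained for every $d$ and $q$, already at rank one. The loss comes from power iteration: on a fixed input, the sweep can run the conjugate gradient method toward the null space of its own test matrix. A shared real Gaussian matrix also loses a factor $n^{\lfloor (d-1)/2\rfloor}$ under arbitrarily small noise, and this exponent is sharp as well.

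## 1. Introduction

The TT format represents a tensor of order $d$ by $d$ small cores. Oseledets [17] computed the cores by a sweep of singular value decompositions (SVDs), and Huber et al. [11] replaced each SVD by the randomized range finder of Halko et al. [9]. For matrices, Tropp et al. [19] analyzed a two-sided sketch that reads the data once. A right test matrix $\Omega$ gives a basis $Q$, and a left test matrix $\Psi$ gives the coefficients $(\Psi Q)^\dagger\Psi A$. Ma et al. [13] studied such sketches under noise.

Several tensor algorithms are built on this construction. Kressner et al. [12] developed a streaming TT approximation, and Bucci and Hashemi [3] a sequential Tucker method. Dong et al. [8] combined two-sided sketching with power iteration. Yu, Pan, Jian and Cai [22] carried this combination to the TT format in their algorithm TT-subSKETCH, which draws a new $\Psi$ at every step. Recent guarantees for structured TT sketches [4, 6] likewise use independent randomness in each mode.

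Less is known when randomness is reused. Minster et al. [16] reuse random factors across modes in a one-sided range finder. Malik and Becker [14] keep their sketches fixed through an alternating least-squares iteration and report good results. Hardt and Woodruff [10] showed that an adversary who chooses many inputs adaptively can defeat a linear sketch; see also the survey [21].

When the ranks and mode sizes are equal, all left test matrices of TT-subSKETCH have the same shape, so it is natural to draw $\Psi$ once, outside the loop. No adversary is present, because the tensor is fixed before $\Psi$ is drawn. However, each step passes its sketched coefficients to the next. In this paper, we determine what this feedback costs. We know of no earlier analysis of the question. The answer involves

$$
\gamma(d,q)=\sum_{j=1}^{d-2}\min\{j,2q\},
$$

which equals $0$ for $q=0$, equals $2d-5$ for $q=1$, and equals $\binom{d-1}{2}$ once $2q\ge d-2$. Table 1 summarizes the results.

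| Left test matrices | Small perturbation of a rank-$r$ tensor | Arbitrary tensor |
|---|---|---|
| independent | $0$ | $0$ |
| shared, complex | $0$ | exactly $\gamma(d,q)$ |
| shared, real | exactly $\lfloor\frac{d-1}2\rfloor$ | between $\max\{\gamma(d,q),\lfloor\frac{d-1}2\rfloor\}$ and $\lfloor\frac{(d-1)^2}2\rfloor$ |

*Table 1. Worst-case exponent of $n$ in the ratio of the squared error to the optimal squared error, for Gaussian test matrices with fixed order $d$, rank $r$ and sketch size $l$. The upper bounds hold for every $r$, with $l\ge(d-1)r$ in the last column. The lower bound $\gamma(d,q)$ is proved for $r=1$.*

Section 2 fixes the notation and recalls the algorithm. Section 3 contains the error and robustness analysis. Section 4 gives explicit tensors that establish the lower bounds, and Section 5 concludes.

## 2. Background

### 2.1 Notations and basic operations

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $d\ge3$, and put $D=d-1$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $\mathsf V$ is $P_{\mathsf V}$, and $P_{\mathsf V}^\perp=I-P_{\mathsf V}$. The standard bases of $\mathbb F^n$ and $\mathbb F^r$ are $e_1,\dots,e_n$ and $f_1,\dots,f_r$, and we abbreviate $e=e_1$.

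The expression $\mathcal T(z_1,\dots,z_k)$ denotes the contraction of the first $k$ modes of $\mathcal T$ with the vectors $z_j$, without conjugation. A standard Gaussian matrix has independent centered normal entries of variance one, circularly symmetric if $\mathbb F=\mathbb C$.

**Definition 1** (TT-ranks [17]). The unfolding $A_{[k]}$ of $\mathcal A$ has the first $k$ modes as its row index. The TT-ranks of $\mathcal A$ are the ranks of $A_{[1]},\dots,A_{[D]}$. We write $\operatorname{opt}$ for the minimum of $\|\mathcal A-\mathcal B\|_F$ over tensors $\mathcal B$ with TT-ranks at most $r$.

**Definition 2** (Bounds in probability). For nonnegative random variables, $\xi\lesssim\xi'$ means that for every $\delta>0$ there is a constant $C=C(d,r,l,\delta)$ with $\mathbb P(\xi>C\xi')\le\delta$.

The constant never depends on the tensor, its mode sizes, or $q$. A bounded number of such estimates may be added, multiplied and chained. A standard Gaussian matrix of bounded size and its pseudoinverse both have norm $\lesssim1$.

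### 2.2 TT-subSKETCH

We take $\mathcal A\in\mathbb F^{rn\times n\times\cdots\times n\times N}$, with $N$ arbitrary. Every matrix in the sweep then has its columns in $\mathbb F^{rn}=\mathbb F^r\otimes\mathbb F^n$. A first mode of size $n$ is covered by padding with zeros.

> **Algorithm 1** (TT-subSKETCH [22] with a shared test matrix)
>
> **Input:** $\mathcal A$, target rank $r$, test matrix $\Psi\in\mathbb F^{l\times rn}$, and $q\ge0$.
>
> Set $A_1=A_{[1]}$. For $k=1,\dots,D$:
>
> 1. Draw an independent standard Gaussian matrix $\Omega_k$ with $r$ columns.
> 2. Set $Y_k=(A_kA_k^*)^qA_k\Omega_k$ and $Q_k=\operatorname{orth}(Y_k)$.
> 3. Set $X_k=M_kA_k$, where $M_k=(\Psi Q_k)^\dagger\Psi$.
> 4. If $k<D$, reshape $X_k$ into the matrix $A_{k+1}$ with $rn$ rows.
>
> **Output:** the tensor $\hat{\mathcal A}$ with cores $Q_1,\dots,Q_D,X_D$.

Here $\operatorname{orth}$ applies Gram–Schmidt to the columns of its argument, followed if necessary by $f_1\otimes e,\dots,f_r\otimes e$, and stops at $r$ vectors. The algorithm in [22] is real and draws $r+p$ columns, but it keeps the first $r$ columns of an unpivoted QR factor. In exact arithmetic these do not depend on the other $p$, which we therefore omit.

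Put $\kappa_k=1/\sigma_r(\Psi Q_k)$. We say that step $k$ *breaks down* if $\kappa_k=\infty$. Otherwise $M_kQ_k=I$. Rescaling $\Psi$ does not change the output.

## 3. Two-sided sketching with a shared test matrix

Throughout this section, $\Psi$ is standard Gaussian and $l\ge r$. Set

$$
\chi=\lfloor D/2\rfloor\ \text{ if }\mathbb F=\mathbb R,\qquad \chi=0\ \text{ if }\mathbb F=\mathbb C .
$$

We first bound the error in terms of the $\kappa_k$.

**Theorem 3.1.** *On the event that no step breaks down,*

$$
\|\mathcal A-\hat{\mathcal A}\|_F\lesssim n^{\chi/2}\prod_{k=1}^D(1+\kappa_k)\cdot\operatorname{opt}.
$$

*Proof.* Split row $a$ of $\Psi$ into $r$ vectors $g_{ab}\in\mathbb F^n$. These $lr$ vectors are independent and standard Gaussian. For a tensor $\mathcal T$ of the same size as $\mathcal A$, split the first mode in the same way into tensors $\mathcal T_1,\dots,\mathcal T_r$.

Let $T_1=T_{[1]}$, and let $T_{k+1}$ be the reshaping of $M_kT_k$, where the $M_k$ come from the run on $\mathcal A$. With $L_j=(\Psi Q_j)^\dagger$, row block $b_{k-1}$ of $T_k$ is the unfolding with $n$ rows of

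$$
\sum_{\substack{a_1,\dots,a_{k-1}\\ b_0,\dots,b_{k-2}}}\ \prod_{j<k}L_j(b_j,a_j)\ \mathcal T_{b_0}(g_{a_1b_0},\dots,g_{a_{k-1}b_{k-2}}). \tag{1}
$$

Write $\mathcal A=\mathcal B+\mathcal E$, where $\mathcal B$ is a best approximation, so that $A_k=B_k+E_k$. The sum (1) has boundedly many terms, and the entries of $L_j$ are at most $\kappa_j$ in modulus. Multiplication by $\Psi$ adds one more contraction. Lemma A.3 therefore gives

$$
\|E_k\|_F+\|\Psi E_k\|_F\lesssim n^{\chi/2}\,\kappa_1\cdots\kappa_{k-1}\operatorname{opt}. \tag{2}
$$

The rows of $B_k$ are combinations of rows of $B_{[k]}$, so $\operatorname{rank}B_k\le r$. By (1), the columns of $B_k$ lie in $\mathbb F^r\otimes\mathsf K_k$, where $\mathsf K_k\subset\mathbb F^n$ is spanned by the $r^2$ fibers of the $k$th core of $\mathcal B$. This is a deterministic space of dimension at most $r^3$, so $\Psi$ has norm $\lesssim1$ on it.

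Condition on $\Psi,\Omega_1,\dots,\Omega_{k-1}$, and take the matrix $Z$ of Lemma A.5 for $A_k$. Both $A_k(I-Z)$ and $E_k(I-Z)$ have Frobenius norm $\lesssim\|E_k\|_F$, hence so does $B_k(I-Z)$. Applying the lemma also to $\Psi E_k$, we obtain

$$
\|\Psi A_k(I-Z)\|_F\le\|\Psi B_k(I-Z)\|_F+\|\Psi E_k(I-Z)\|_F\lesssim\|E_k\|_F+\|\Psi E_k\|_F .
$$

The columns of $A_kZ$ lie in the range of $Q_k$, which $I-Q_kM_k$ annihilates. Thus

$$
\|A_k-Q_kX_k\|_F=\|(I-Q_kM_k)A_k(I-Z)\|_F\lesssim(1+\kappa_k)\big(\|E_k\|_F+\|\Psi E_k\|_F\big).
$$

Finally, the $Q_k$ have orthonormal columns, so telescoping gives $\|\mathcal A-\hat{\mathcal A}\|_F\le\sum_k\|A_k-Q_kX_k\|_F$. Inserting (2) finishes the proof. ∎

*Remark.* With an independent test matrix at each step, $\kappa_k\lesssim1$ and the vectors in each term of (1) are independent. The same proof then gives $\|\mathcal A-\hat{\mathcal A}\|_F\lesssim\operatorname{opt}$, which is the first row of Table 1.

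### 3.1 Conditioning of the sketched bases

The sweep reveals $\Psi$ only through a few products from each side. We can therefore use the Gaussian conditioning technique, known from message passing [1] and from matrix–vector query lower bounds [2].

Let $\mathsf V_k$ be the sum of the ranges of $Q_1,\dots,Q_k$, and let $\mathsf U_k=\Psi\mathsf V_k$, with $\mathsf V_0$ and $\mathsf U_0$ zero. Let $\mathfrak F_k$ be the $\sigma$-field generated by $\Omega_1,\dots,\Omega_D$ and by $Q_j$, $\Psi Q_j$, $P_{\mathsf U_j}\Psi$ for $j\le k$. The map $P^\perp_{\mathsf U_{k-1}}\Psi$ vanishes on $\mathsf V_{k-1}$. Denote its restriction to $\mathsf V_k\cap\mathsf V_{k-1}^\perp$ by $R_k$, and its restriction to $\mathsf V_k^\perp$ by $G_k$.

**Lemma 3.2.** *Let $l\ge Dr$ and $1\le k\le D$.*

*(a) The matrices $A_k$ and $Q_k$ are $\mathfrak F_{k-1}$-measurable. Given $\mathfrak F_{k-1}$, the map $P^\perp_{\mathsf U_{k-1}}\Psi:\mathsf V_{k-1}^\perp\to\mathsf U_{k-1}^\perp$ is standard Gaussian.*

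*(b) Almost surely $R_k$ is injective and step $k$ does not break down. Moreover, $\|R_k^\dagger\|\lesssim1$ and $\kappa_k\lesssim n^{(k-1)/2}$.*

*Proof.* Measurability follows from $M_j=(\Psi Q_j)^\dagger P_{\mathsf U_j}\Psi$. The Gaussian assertion is clear for $k=1$.

Suppose it holds for $k$. Given $\mathfrak F_{k-1}$, the maps $R_k$ and $G_k$ are then independent and standard Gaussian. We have $\mathsf U_k=\mathsf U_{k-1}\oplus\operatorname{range}R_k$, and $\mathfrak F_k$ is generated by $\mathfrak F_{k-1}$, $R_k$ and $P_{\mathsf U_k}G_k$. Given $\mathfrak F_{k-1}$ and $R_k$, the remaining part $P_{\mathsf U_k}^\perp G_k$ is standard Gaussian and independent of $P_{\mathsf U_k}G_k$. This proves (a) by induction.

The matrix of $R_k$ has at most $r$ columns and at least $l-(k-1)r\ge r$ rows, which gives the claims about $R_k$. In orthonormal bases adapted to the two chains of subspaces, the map $\Psi:\mathsf V_k\to\mathsf U_k$ is block upper triangular with diagonal blocks $R_1,\dots,R_k$. Write it as $\Delta+\Theta$, with $\Delta$ block diagonal and $\Theta$ strictly block upper triangular. Its inverse is

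$$
\sum_{j=0}^{k-1}(-\Delta^{-1}\Theta)^j\Delta^{-1}.
$$

Since $\|\Delta^{-1}\|\lesssim1$ and $\|\Theta\|\le2\|\Psi\|\lesssim\sqrt n$, this inverse has norm $\lesssim n^{(k-1)/2}$. The range of $Q_k$ lies in $\mathsf V_k$, so the same bound holds for $\kappa_k$. ∎

### 3.2 Power iteration with a complex test matrix

The bound in Lemma 3.2 is approached only if the bases align with the range of $\Psi^*$. Over $\mathbb C$, this requires the conjugates of the entries of $\Psi$, whereas the contractions in (1) contain no conjugates. We use this to show that $\Psi$ is well conditioned on the sample $A_k\Omega_k$, however many power iterations were used at earlier steps.

**Lemma 3.3.** *Let $\mathbb F=\mathbb C$ and $l\ge Dr$, and let $\mathsf Y$ be the range of $\operatorname{orth}(A_k\Omega_k)$. Then*

$$
\sup_{0\ne y\in\mathsf Y}\frac{\|y\|}{\|\Psi y\|}\lesssim1 .
$$

*Proof.* For $y\in\mathsf Y$, put $y_j=P^\perp_{\mathsf V_j}y$, so that $y_0=y$. All estimates below hold simultaneously for all $y$.

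The space $P^\perp_{\mathsf V_{k-1}}\mathsf Y$ is $\mathfrak F_{k-1}$-measurable and has dimension at most $r$. By Lemma 3.2(a),

$$
\|y_{k-1}\|\lesssim\|P^\perp_{\mathsf U_{k-1}}\Psi y_{k-1}\|=\|P^\perp_{\mathsf U_{k-1}}\Psi y\|\le\|\Psi y\|. \tag{3}
$$

Let $\mathsf S(\Psi)$ be the span of all vectors $f_b\otimes e$ and

$$
f_b\otimes\big(\mathcal A_{b_0}(g_{a_1b_0},\dots,g_{a_{k-1}b_{k-2}})\,\omega\big).
$$

Here $\omega$ is a column of $\Omega_k$, and the contraction is unfolded with $n$ rows. By (1), $\mathsf Y\subset\mathsf S(\Psi)$. There are boundedly many spanning vectors. For fixed $\Omega_k$, each is a polynomial of degree less than $D$ in the entries of $\Psi$, without conjugates.

Fix $1\le j<k$, and condition on $\mathfrak F_{j-1}$ and $R_j$. Then $\mathsf V_j$ is fixed, $G_j$ is standard Gaussian, and $\Psi$ is a fixed matrix plus $G_jP^\perp_{\mathsf V_j}$. Lemma A.4 applies to $G_j$ and the space $P^\perp_{\mathsf V_j}\mathsf S(\Psi)$, and gives $\|G_jy_j\|\lesssim\|y_j\|$. Moreover,

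$$
P^\perp_{\mathsf U_{j-1}}\Psi y=R_j(y_{j-1}-y_j)+G_jy_j .
$$

Lemma 3.2(b) now yields $\|y_{j-1}\|\lesssim\|\Psi y\|+\|y_j\|$. Starting from (3) and descending to $j=1$ proves the claim. ∎

Next we show that each power iteration can increase $\kappa_k$ by at most a factor of order $n$.

**Lemma 3.4.** *If $\mathbb F=\mathbb C$, $l\ge Dr$ and $q\le d$, then $\kappa_k\lesssim n^q$.*

*Proof.* Write $A=A_k$ and $\Omega=\Omega_k$, and note that $\Omega$ is independent of $(A,\Psi)$. If $\operatorname{rank}A<r$, then $Y_k$ and $A\Omega$ almost surely have the same range, and Lemma 3.3 applies directly. Assume therefore that $\operatorname{rank}A\ge r$. Let $\Psi A=\sum_i\sigma_iu_iv_i^*$ be an SVD with decreasing singular values. Lemma 3.3 shows that $\sigma_r>0$ almost surely.

For $i\le r$, set $S_i=A(I-\sum_{j<i}v_jv_j^*)$. Choose a unit null vector $c$ of $[v_1,\dots,v_{i-1}]^*\Omega$ as a function of that matrix. Then $\Omega c$ is standard Gaussian on the orthogonal complement of $v_1,\dots,v_{i-1}$. Lemma A.1, Lemma 3.3 and Markov's inequality give, in turn,

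$$
\|S_i\|_F\lesssim\|A\Omega c\|\lesssim\|\Psi A\Omega c\|\lesssim\|\Psi S_i\|_F\le\sqrt l\,\sigma_i .
$$

In particular, $\|Av_i\|\lesssim\sigma_i$. With $K=\sum_{i<r}\sigma_i^{-1}Av_iu_i^*$ and $S=S_r\ne0$, we get

$$
A=K\Psi A+S,\qquad\|K\|\lesssim1,\qquad\|S\|_F\lesssim\sigma_r. \tag{4}
$$

Put $\tilde A=A(A^*A)^q$, so that $Y_k=\tilde A\Omega$. Let $\Pi$ project onto the right singular vectors of $A$ whose singular values are at least $2\|S\|_F$. Then $J=S\Pi A^\dagger$ has norm at most $1/2$. Multiplying (4) on the right by $(A^*A)^q$ gives

$$
(I-J)\tilde A=K\Psi\tilde A+\tilde S,\qquad \tilde S=S(I-\Pi)(A^*A)^q .
$$

Here $\|\tilde S\|_F\le4^q\|S\|_F^{2q+1}$, and $\tilde S$ is independent of $\Omega$. Hence, simultaneously for all $c\in\mathbb C^r$,

$$
\|Y_kc\|\lesssim\|\Psi Y_kc\|+\sigma_r^{2q+1}\|c\|. \tag{5}
$$

For a unit vector $u\in\operatorname{span}(u_1,\dots,u_r)$, put $v=\Psi^*u$. Jensen's inequality gives

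$$
v^*(AA^*)^{2q+1}v\ge\frac{(v^*AA^*v)^{2q+1}}{\|v\|^{4q}}\ge\frac{\sigma_r^{4q+2}}{\|\Psi\|^{4q}} .
$$

Thus $\sigma_r^{2q+1}\le\|\Psi\|^{2q}\sigma_r(\Psi\tilde A)\lesssim n^q\sigma_r(\Psi\tilde A)$. Projecting $\Omega$ onto the $r$ leading right singular vectors of $\Psi\tilde A$ produces an $r\times r$ standard Gaussian matrix, so $\sigma_r(\Psi\tilde A)\lesssim\sigma_r(\Psi Y_k)$. The last term of (5) is therefore $\lesssim n^q\|\Psi Y_kc\|$. ∎

**Theorem 3.5** (Error of Algorithm 1). *Let $l\ge(d-1)r$ and $q\ge0$. For every tensor, almost surely no step breaks down, and*

$$
\|\mathcal A-\hat{\mathcal A}\|_F^2\lesssim
\begin{cases}
n^{\gamma(d,q)}\operatorname{opt}^2,&\mathbb F=\mathbb C,\\[2pt]
n^{\lfloor(d-1)^2/2\rfloor}\operatorname{opt}^2,&\mathbb F=\mathbb R .
\end{cases}
$$

*Proof.* Over $\mathbb C$, use Lemma 3.4 when $2q<k-1$ and Lemma 3.2 otherwise. This gives $\kappa_k^2\lesssim n^{\min\{k-1,2q\}}$, which we insert into Theorem 3.1. Over $\mathbb R$, use Lemma 3.2 and the identity $\binom D2+\lfloor D/2\rfloor=\lfloor D^2/2\rfloor$. ∎

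### 3.3 Robustness analysis

We now consider data $\mathcal A_\varepsilon=\mathcal B+\varepsilon\mathcal E$, where every TT-rank of $\mathcal B$ equals $r$ and $\mathcal E$ is a fixed noise tensor. The result covers the choice $l=2r$ used in [22].

**Theorem 3.6.** *Let $l\ge r$ and $q\ge0$. For every $\delta>0$ there is $C=C(d,r,l,\delta)$ such that*

$$
\limsup_{\varepsilon\downarrow0}\ \mathbb P\Big(\|\mathcal A_\varepsilon-\hat{\mathcal A}_\varepsilon\|_F>Cn^{\chi/2}\varepsilon\|\mathcal E\|_F\Big)\le\delta .
$$

*Proof.* First take $\varepsilon=0$. We show by induction that, almost surely, the first $k-1$ steps are exact and $A_k$ does not depend on $\Psi$. If so, $A_k$ has the same rank $r$ as $B_{[k]}$. Then $Y_k$ almost surely has rank $r$, and $Q_k$ is a basis of $\operatorname{range}A_k$ that is independent of $\Psi$. Hence $\Psi Q_k$ is an $l\times r$ standard Gaussian matrix and $X_k=Q_k^*A_k$, which continues the induction.

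In particular, $\kappa_k\lesssim1$ at $\varepsilon=0$. Gram–Schmidt and the pseudoinverse are continuous at matrices of full column rank. So $Q_k$, $M_k$ and $\kappa_k$ converge almost surely to their unperturbed values as $\varepsilon\downarrow0$. Now apply Theorem 3.1 with $\operatorname{opt}\le\varepsilon\|\mathcal E\|_F$. ∎

## 4. Worst-case examples

The tensors in this section are explicit, real and independent of $\Psi$. All statements about them are proved, and no numerical experiments are used.

### 4.1 Determinant tensor

Let $r=1$, $n\ge d$ and $\Gamma=\operatorname{diag}(\sqrt{n+1},1,\dots,1)$. For a matrix $Z$ with rows $z_1,\dots,z_D$, define

$$
\mathcal A(z_1,\dots,z_D)=\text{the vector of all }D\times D\text{ minors of }Z\Gamma .
$$

This is a tensor of order $d$ whose last mode has size $N=\binom nD$.

**Theorem 4.1.** *Run Algorithm 1 on this tensor with any fixed $\Psi\in\mathbb F^{l\times n}$. Let $P$ be the orthogonal projector onto $\operatorname{range}\Psi^*$.*

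*(a) If $l<D$, then almost surely some step breaks down.*

*(b) Suppose that $l\ge D$, and that $\eta=\|\Psi\Psi^*-I\|$ and $\alpha=\|Pe\|$ are at most $1/2$. Put $\zeta=D\delta^{-1}\sqrt l\,(\alpha^2+d/n)^{q+1/2}$. With probability at least $1-\delta$,*

$$
\frac{\|\hat{\mathcal A}\|_F}{\|\mathcal A\|_F}\ge\frac1{\sqrt d}\prod_{k=1}^D\frac1{2\sqrt n\,(\alpha\eta^{k-1}+4\zeta)} . \tag{6}
$$

*Proof.* Let $Z$ have linearly independent rows $z_1,\dots,z_k$, let $P_Z$ project onto $\operatorname{range}Z^*$, and put $t_k=(D-k)/(n-k)$. We claim that

$$
\|\mathcal A(z_1,\dots,z_k)\|_F^2=\frac{(n-k)!}{(n-D)!}\det(ZZ^*)\Big[1+nt_k+n(1-t_k)\|P_Ze\|^2\Big]. \tag{7}
$$

For $k=D$, the Cauchy–Binet formula gives $\det(ZZ^*+nZee^*Z^*)=\det(ZZ^*)(1+n\|P_Ze\|^2)$.

For $k<D$, the left side of (7) is the expectation of this expression when $D-k$ standard Gaussian rows are appended. Project those rows orthogonally to the first $k$. Their Gram determinant has mean $(n-k)!/(n-D)!$ and is independent of their span. The span is uniformly distributed, so it captures on average a fraction $t_k$ of $1-\|P_Ze\|^2$. This proves (7). Taking $k=0$ gives $\|\mathcal A\|_F^2\le dn^D$.

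Suppose now that the row vectors $M_1,\dots,M_{k-1}$ are linearly independent. Let $\Pi_k$ project onto their common null space, and set $x_k=\Pi_ke$. Applying (7) to the rows $M_1,\dots,M_{k-1},z$ with $z$ arbitrary shows that $A_kA_k^*$ is a positive multiple of

$$
a_k\Pi_k+n(1-t_k)x_kx_k^*,\qquad a_k=1+nt_k+n(1-t_k)(1-\|x_k\|^2)>0. \tag{8}
$$

Given the earlier steps, $Y_k$ is thus a nondegenerate Gaussian vector in $\operatorname{range}\Pi_k$. Unless step $k$ breaks down,

$$
M_jQ_k=0\quad(j<k),\qquad M_kQ_k=1, \tag{9}
$$

so $M_1,\dots,M_k$ are again linearly independent. All these vectors lie in the row space of $\Psi$, so at most $l$ steps can succeed. This proves (a).

In case (b), $\operatorname{range}\Pi_k$ has dimension $n-k+1>n-l$. It is not contained in $\ker\Psi$, so almost surely no step breaks down. Since $\ker\Psi\subset\operatorname{range}\Pi_k$, the projectors $P$ and $\Pi_k$ commute, and $1-\|x_k\|^2\le\alpha^2$.

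The matrix (8) has eigenvalue $n+1$ along $x_k$ and eigenvalue $a_k$ on the rest of its range. As $nt_k\le D$, their ratio satisfies $\mu_k=a_k/(n+1)\le\alpha^2+d/n$. The covariance of $Y_k$ is $(A_kA_k^*)^{2q+1}$. Therefore $Q_k$ is proportional to $x_k+\nu_k$, where

$$
\nu_k=\|x_k\|\,\mu_k^{q+1/2}\,w/\xi .
$$

Here $\xi$ is a standard Gaussian scalar, and $w$ is an independent standard Gaussian vector in $\operatorname{range}\Pi_k\cap x_k^\perp$. We have $\mathbb P(|\xi|<t)\le t$ and $\mathbb E\|Pw\|\le\sqrt l$, so $\mathbb P(\|P\nu_k\|>\zeta)\le\delta/D$. Assume from now on that $\|P\nu_k\|\le\zeta$ for every $k$.

Put $H=\Psi^*\Psi$, so that $\|P-H\|=\eta$. The vector $HQ_k$ is proportional to $M_k^*$, which $\Pi_{k+1}$ annihilates. Hence $x_{k+1}=\Pi_{k+1}\big(x_k-H(x_k+\nu_k)\big)$, and

$$
\|Px_{k+1}\|\le\eta\|Px_k\|+(1+\eta)\|P\nu_k\|. \tag{10}
$$

It follows that $\|Px_k\|\le\alpha\eta^{k-1}+3\zeta$. Since $\|x_k+\nu_k\|\ge\|x_k\|\ge1/2$,

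$$
\|PQ_k\|\le2(\alpha\eta^{k-1}+4\zeta).
$$

Finally, let $Z$ have rows $M_1,\dots,M_D$. By (9), the matrix $Z\,[PQ_1,\dots,PQ_D]$ is triangular with unit diagonal. The Cauchy–Binet formula and the Cauchy–Schwarz and Hadamard inequalities give

$$
1\le\det(ZZ^*)^{1/2}\prod_{k=1}^D\|PQ_k\| .
$$

By (7), $\|\hat{\mathcal A}\|_F=\|X_D\|\ge\det(ZZ^*)^{1/2}$. Combining these estimates with $\|\mathcal A\|_F^2\le dn^D$ proves (6). ∎

*Remark* (Conjugate gradients). Suppose $Q_k$ is the exact dominant singular vector, so that $\nu_k=0$. By induction, $M_1^*,\dots,M_{k-1}^*$ span the same space as $He,\dots,H^{k-1}e$. So $x_k$ is the point of $e+\operatorname{span}(He,\dots,H^{k-1}e)$ nearest to $\ker\Psi$. These are the iterates of Craig's conjugate gradient method [7] for $\Psi x=0$, started at $e$.

The better conditioned the test matrix, the faster these iterates converge. For orthonormal rows we have $\eta=0$. If also $\alpha\le1/2$ and $n\ge2d$, the bound (6) tends to infinity with $q$, already for $d=3$.

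**Corollary 4.2.** *Let $\Psi$ be standard Gaussian over either field, with $l\ge D$, and let $\delta>0$.*

*(a) There are $c>0$ and $n_0$, depending only on $d,l,\delta$, such that for $n\ge n_0$ and every $q\ge0$, with probability at least $1-2\delta$,*

$$
\|\mathcal A-\hat{\mathcal A}\|_F^2\ge c\,n^{\gamma(d,q)}\operatorname{opt}^2 .
$$

*(b) Let $\theta=C_\delta l/n\le1/4$, with $C_\delta$ from Lemma A.2. For all sufficiently large $q$, with probability at least $1-2\delta$,*

$$
\|\hat{\mathcal A}\|_F^2\ge d^{-1}\big(16n\theta^{d/2}\big)^{-D}\|\mathcal A\|_F^2 .
$$

*Proof.* Apply Theorem 4.1 to $n^{-1/2}\Psi$. By Lemma A.2 and $d\le2l$, with probability at least $1-\delta$ we have $\eta\le\sqrt\theta$ and $\alpha^2+d/n\le\theta$.

For fixed $l$, the $k$th denominator in (6) is then at most $Cn^{-\min\{k-1,2q\}/2}$. Since $\operatorname{opt}\le\|\mathcal A\|_F$, the triangle inequality proves (a) for $q\ge1$. The case $q=0$ is trivial.

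If $q$ is so large that $4\zeta\le\theta^{D/2}$, the $k$th denominator is at most $4\sqrt n\,\theta^{k/2}$. Multiplying these bounds proves (b). ∎

Part (a) matches the complex bound of Theorem 3.5 for every $d$ and $q$. Theorem 4.1(a) shows that the condition on $l$ in Theorem 3.5 is necessary when $r=1$. Part (b) shows that a larger sketch helps little: for fixed $d$ and large $q$, the error ratio diverges whenever $l=o(n^{1-2/d})$.

### 4.2 Higher target ranks

The effect also occurs at higher ranks, and for tensors whose optimal relative error is arbitrarily small. Let $d=3$ and $r\ge2$. Define $\mathcal A$ by listing its slices along the last mode:

$$
\sigma\,(f_b\otimes e)e^\top\quad(b<r),\qquad (f_r\otimes e)e_i^\top-(f_r\otimes e_i)e^\top\quad(2\le i\le n).
$$

Discarding the second family of slices shows that $\operatorname{opt}^2\le2n$ for every $\sigma$.

**Proposition 4.3.** *Let $\Psi$ be standard Gaussian over either field, with $l\ge2r$. For every $\delta>0$ there is $c=c(r,l,\delta)>0$ with the following property. If $n$, then $\sigma$, and then $q$ are taken sufficiently large, then $\|\mathcal A-\hat{\mathcal A}\|_F^2\ge cn\operatorname{opt}^2$ with probability at least $1-\delta$.*

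*Proof.* Let $\mathsf W=\operatorname{span}\{f_b\otimes e:b<r\}$, and define $\Psi'y=P^\perp_{\Psi\mathsf W}\Psi(f_r\otimes y)$. This is a standard Gaussian map into a space of dimension $l-r+1\ge2$. If $Q$ consists of a basis of $\mathsf W$ followed by $f_r\otimes v$, and $\Psi'v\ne0$, then the last row of $(\Psi Q)^\dagger\Psi$ vanishes on $\mathsf W$ and sends $f_r\otimes y$ to $(\Psi'v)^\dagger\Psi'y$.

The matrix $A_1A_1^*$ has eigenvalue $\sigma^2$ on $\mathsf W$, eigenvalue $n-1$ on $f_r\otimes e$, and other eigenvalues at most $1$. As $q\to\infty$, the columns of $Q_1$ therefore converge almost surely to an orthonormal basis of $\mathsf W$ followed by a unit multiple of $f_r\otimes e$.

Put $z=(\Psi'e)^\dagger\Psi'$, so that $z_1=1$. In the limit, $A_2$ has $r-1$ orthogonal columns of length $\sigma$ that span $\mathsf W$. Its other columns do not depend on $\sigma$. Modulo $\mathsf W$ and a common phase, they are $f_r\otimes(e_i-z_ie)$.

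The matrix $F=[e_i-z_ie]_{i\ge2}$ has range $\ker z$ and singular values $\|z\|,1,\dots,1$, where $\|z\|>1$. Its leading left singular vector $v$ is the normalized projection of $e$ onto $\ker z$. As $\sigma\to\infty$, the limiting matrix $A_2$ thus acquires a gap after its $r$th singular value, and its leading $r$-dimensional left singular space tends to $\mathsf W\oplus\operatorname{span}(f_r\otimes v)$. The range of $Q_2$ has the same iterated limit.

We have $\Psi'v\ne0$ almost surely, because otherwise $\Psi'e$ would be an eigenvector of $\Psi'\Psi'^*$. In the iterated limit, the second family of slices of $\hat{\mathcal A}$ therefore has norm at least $\|z'F\|$, where $z'=(\Psi'v)^\dagger\Psi'$.

Let $P$ project onto $\operatorname{range}\Psi'^*$. Then $Pv\in\ker z$ and $z'Pv=1$, so $\|z'F\|\ge1/\|Pv\|$. Inequality (10) with $\nu_1=0$, together with Lemma A.2, gives $\|Pv\|\lesssim1/n$. These output slices thus have norm at least of order $n$, while the corresponding input slices have norm at most $\sqrt{2n}$. ∎

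Since $\gamma(3,q)=1$ for $q\ge1$, the complex bound for third-order tensors is sharp at every rank when $q$ is large.

### 4.3 Noisy data

The remaining loss comes from a trace term. For a real Gaussian vector, $g^\top Eg$ has mean $\operatorname{tr}E$, while for a complex one it has mean zero. This bias is familiar from symmetric matrix sketches [18], and the benefit of complex test vectors from Kronecker trace estimation [15]. In the sweep, the bias compounds over pairs of modes.

Let $h_1,\dots,h_{r+1}$ be the standard basis of the last mode, and put $J=(n-1)^{-1/2}\sum_{i\ge2}e_i\otimes e_i$. Define

$$
\mathcal B=\sum_{b=1}^r f_b\otimes e^{\otimes D}\otimes h_b,\qquad
\mathcal E=f_1\otimes J^{\otimes\lfloor D/2\rfloor}\otimes e^{\otimes(D\bmod2)}\otimes h_{r+1}.
$$

All TT-ranks of $\mathcal B$ equal $r$, and $\|\mathcal E\|_F=1$.

**Theorem 4.4.** *Let $\Psi$ be real standard Gaussian, with $l\ge r$. For every $\delta>0$ there are $c>0$ and $n_0$, depending only on $d,r,l,\delta$, such that for $n\ge n_0$ and every $q\ge0$,*

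$$
\liminf_{\varepsilon\downarrow0}\ \mathbb P\Big(\|\mathcal A_\varepsilon-\hat{\mathcal A}_\varepsilon\|_F^2\ge c\,n^{\lfloor D/2\rfloor}\varepsilon^2\Big)\ge1-\delta .
$$

*Proof.* Put $\Psi_i=\Psi(I_r\otimes e_i)$. By the proof of Theorem 3.6, $Q_k$ converges to $(I_r\otimes e)O_k$, where $O_k$ is orthogonal and independent of $\Psi$. Hence $M_k(I_r\otimes e_i)\to K_k\Psi_i$, with $K_k=O_k^\top\Psi_1^\dagger$.

Only $\mathcal E$ contributes to the last column of $X_D$. After division by $\varepsilon$, the norm of this column converges to $\|T_{\lfloor D/2\rfloor}\cdots T_1f_1\|$, where

$$
T_j=(n-1)^{-1/2}\,K_{2j}\sum_{i\ge2}\Psi_iK_{2j-1}\Psi_i .
$$

For odd $D$ there is a further factor $K_D\Psi_1=O_D^\top$, which preserves the norm.

Given $\Psi_1$ and the $O_k$, the summands are independent and have mean $K_{2j-1}^\top$. Each of their entries has variance at most $2\|K_{2j-1}\|_F^2$. Therefore

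$$
\big\|T_j-\sqrt{n-1}\,O_{2j}^\top(\Psi_1^\top\Psi_1)^{-1}O_{2j-1}\big\|\lesssim1 .
$$

Since $\|\Psi_1\|\lesssim1$, for large $n$ every $T_j$ has smallest singular value at least $c'\sqrt n$, with probability at least $1-\delta$. The last slice of $\hat{\mathcal A}_\varepsilon$ has the same norm as the last column of $X_D$, and the last slice of $\mathcal A_\varepsilon$ has norm $\varepsilon$. The triangle inequality finishes the proof. ∎

## 5. Conclusion

We have studied TT-subSKETCH with one left test matrix for the whole sweep. For a complex Gaussian matrix, the worst-case exponent of the mode size is exactly $\gamma(d,q)$. It is zero for the one-pass algorithm and rises with the number of power iterations to $\binom{d-1}2$. For a real Gaussian matrix, the exponent under small noise is exactly $\lfloor(d-1)/2\rfloor$. Drawing a new test matrix at each step, as [22] does, avoids both losses.

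We have not determined the exact real exponent for arbitrary tensors, or whether $\gamma(d,q)$ is attained at each fixed rank $r\ge2$ beyond the case in Proposition 4.3. Our constants also grow rapidly with $d$ and have not been optimized.

## Appendix A. Technical lemmas

**Lemma A.1** ([5], Theorem 8). *Let $p$ be a nonzero real polynomial of degree at most $t\ge1$ in any number of independent real Gaussian variables. Then $\mathbb P(|p|\le\varepsilon\,\mathbb E|p|)\le Ct\varepsilon^{1/t}$, where $C$ is absolute.*

**Lemma A.2.** *For every $\delta>0$ there is $C_\delta\ge4$ with the following property. Let $\Psi\in\mathbb F^{l\times n}$ be standard Gaussian, let $P$ project onto $\operatorname{range}\Psi^*$, and suppose that $\theta=C_\delta l/n\le1/4$. With probability at least $1-\delta$,*

$$
\|n^{-1}\Psi\Psi^*-I\|\le\sqrt\theta\qquad\text{and}\qquad\|Pe\|^2\le\theta/2 .
$$

*Proof.* In the real case, all singular values of $\Psi$ lie within $\sqrt l+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$ [20, Corollary 5.35]. In the complex case, write $\Psi=2^{-1/2}[I,\ \mathrm iI]\,G$ with $G$ real of size $2l\times n$, and apply this bound to $G$. The second inequality follows from $\mathbb E\|Pe\|^2=l/n$ and Markov's inequality. ∎

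**Lemma A.3.** *Let $g_1,g_2,\dots\in\mathbb F^n$ be independent standard Gaussian vectors, and let $\mathcal T$ be fixed. For any indices $j_1,\dots,j_k$, with repetitions allowed,*

$$
\mathbb E\|\mathcal T(g_{j_1},\dots,g_{j_k})\|_F^2\le
\begin{cases}
(2k)!\,n^{\lfloor k/2\rfloor}\|\mathcal T\|_F^2,&\mathbb F=\mathbb R,\\
k!\,\|\mathcal T\|_F^2,&\mathbb F=\mathbb C .
\end{cases}
$$

*The complex bound is an equality if all indices coincide and $\mathcal T$ is symmetric in the contracted modes.*

*Proof.* Wick's formula writes the expectation as a sum over pairings of the $2k$ contracted modes in two copies of $\mathcal T$. A pairing with $t$ pairs inside one copy also has $t$ pairs inside the other, and $t\le\lfloor k/2\rfloor$. Its contribution is either zero or an inner product of two $t$-fold partial traces of $\mathcal T$, with modes permuted. Each partial trace increases the Frobenius norm by at most $\sqrt n$, so the contribution is at most $n^t\|\mathcal T\|_F^2$ in modulus. Over $\mathbb C$, only the $k!$ pairings with $t=0$ contribute. In the symmetric case, each of them gives $\|\mathcal T\|_F^2$. ∎

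**Lemma A.4.** *Let $G$ be a complex standard Gaussian matrix with at most $l$ rows and with $m$ columns. Let $\mathsf S(G)\subset\mathbb C^m$ be spanned by at most $s$ vectors, each a fixed polynomial of degree at most $t$ in the entries of $G$, without conjugates. Then $\|GP_{\mathsf S(G)}\|_F\le C(l,s,t,\delta)$ with probability at least $1-\delta$. The constant does not depend on $m$ or on the polynomials.*

*Proof.* We may assume that some spanning vector is not identically zero. Choose a maximal subfamily whose antisymmetrized tensor product is not identically zero, and let $s'$ be its size. Unfold that product into a matrix $F(G)$ with $m$ rows. Almost surely $F\ne0$. In that case $F$ has range $\mathsf S(G)$ and $s'$ equal nonzero singular values, so

$$
\|GP_{\mathsf S(G)}\|_F^2=s'\,\frac{\|GF\|_F^2}{\|F\|_F^2}. \tag{11}
$$

Let $g$ list the entries of $G$, and write $F=\sum_{j\le st}\mathcal T_j(g,\dots,g)$, with $\mathcal T_j$ symmetric in its $j$ contracted modes. Terms of different degrees are orthogonal by circular symmetry. Lemma A.3 thus gives $\mathbb E\|F\|_F^2=\sum_jj!\,\|\mathcal T_j\|_F^2$.

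Each row of $GF$ is obtained by padding one more mode of each $\mathcal T_j$ with zeros and contracting it with $g$. Hence

$$
\mathbb E\|GF\|_F^2\le l\sum_j(j+1)!\,\|\mathcal T_j\|_F^2\le l(st+1)\,\mathbb E\|F\|_F^2 .
$$

Apply Markov's inequality to the numerator of (11) and Lemma A.1 to the denominator. ∎

The last lemma is a form of the structural argument in [9].

**Lemma A.5.** *Let $A$ be fixed, and let $\Omega$ be standard Gaussian with $r$ columns. There is a matrix $Z=Z(A,\Omega)$ such that $\operatorname{range}(AZ)\subset\operatorname{range}((AA^*)^qA\Omega)$ and, for every fixed $F$,*

$$
\|A(I-Z)\|_F\lesssim\min_{\operatorname{rank}B\le r}\|A-B\|_F,\qquad\|F(I-Z)\|_F\lesssim\|F\|_F .
$$

*Proof.* If $A=0$, take $Z=0$. Otherwise, let $t=\min\{r,\operatorname{rank}A\}$, and let $\Omega'$ consist of the first $t$ columns of $\Omega$. Write $A^*A=V_1\Lambda_1V_1^*+V_2\Lambda_2V_2^*$, where $[V_1,V_2]$ is unitary and $\Lambda_1$ contains the $t$ largest eigenvalues. The matrices $W_i=V_i^*\Omega'$ are independent and standard Gaussian. Put

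$$
Z=(A^*A)^q\,\Omega'W_1^{-1}\Lambda_1^{-q}V_1^*=V_1V_1^*+V_2\Lambda_2^qW_2W_1^{-1}\Lambda_1^{-q}V_1^* .
$$

The first expression gives the range inclusion. Since $\|\Lambda_2\|\,\|\Lambda_1^{-1}\|\le1$, the second gives

$$
\mathbb E\big[\|F(I-Z)\|_F^2\mid W_1\big]\le\|FV_2\|_F^2\,\big(1+\|W_1^{-1}\|_F^2\big).
$$

Both estimates follow, because $\|AV_2\|_F$ is the best rank-$r$ approximation error of $A$. ∎
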